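# The Exact Worst Case of Collapsing in the Gibbs Sampler, With Applications to Bayesian Missing Data Problems

Claude

*Autonomous unpublished manuscript*

This article determines how slow a collapsed systematic-scan Gibbs sampler can be relative to the sampler from which it came. Suppose that $n\ge2$ missing values are conditionally independent given the parameter, and write the $L^2$ convergence rate of data augmentation as $n\tan(t/2)/\tan(nt/2)$, with $0<t<\pi/n$. Then the rate of the collapsed sampler is at most $\cos^n t$, and no smaller bound holds. In particular, when data augmentation is sufficiently slow, collapsing is guaranteed to help exactly when $n\le6$. For general targets with $d$ components, the inequality $\|\mathbf F_c\|\le\|\mathbf F_g\|$ between the collapsed and grouped forward operators in Liu's three-schemes theorem is shown to be false for every $d\ge4$. Its sharp replacement is $\|\mathbf F_c\|\le\cos^{d-2}\{(\arccos\|\mathbf F_g\|)/(d-2)\}$, and the set of possible triples of norms is found up to closure. All bounds remain sharp among strictly positive targets on finite spaces.

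KEY WORDS: Collapsing; Data augmentation; Forward operator; Maximal correlation; Product of projections; Spectral radius.

## 1. INTRODUCTION

A variable that can be integrated out of a Gibbs sampler usually is. Let $X=(x_1,\ldots,x_d)$ have target distribution $\pi$. The *standard* sampler updates $x_1,\ldots,x_d$ in turn. The *grouped* sampler draws $x_{d-1}$ and $x_d$ jointly. The *collapsed* sampler runs on the marginal distribution of $(x_1,\ldots,x_{d-1})$. The usual justification for collapsing is the three-schemes theorem of Liu (1994), which states that the forward operators of these chains satisfy

$$\|\mathbf F_c\|\le\|\mathbf F_g\|\le\|\mathbf F_s\|.\tag{1}$$

The three-component case is due to Liu, Wong, and Kong (1994).

The convergence rate, however, is the spectral radius and not the norm. What does the rate of data augmentation imply about the rate of its collapsed version? And is (1) the right relation among the norms? We answer the first question exactly for conditionally independent missing values, which is the setting of Liu's applications. We answer the second for arbitrary targets. The first inequality in (1) turns out to fail for a four-dimensional normal distribution, so it must be corrected, and we give the best possible correction. We know of no published report of this failure; the theorem is still quoted in its original form (e.g., Papamichalis and Ruane 2026).

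Liu et al. (1994) and Roberts and Sahu (1997) gave normal examples in which grouping worsens the rate. Van Dyk and Park (2008) developed partial collapsing. The closest recent work is that of Mak and Hobert (2026). Extending Chlebicka, Łatuszyński, and Miasojedow (2025), they proved that grouped and collapsed samplers have a spectral gap whenever the standard sampler has one, and they ordered the gaps of the corresponding random scans. That ordering can be combined with comparisons of systematic and random scans (Gaitonde and Mossel 2024; Kwon 2026), at the cost of factors polynomial in $d$. The bounds below are exact for each number of components and each rate or norm. Like Amit (1991), we treat a sweep as a product of projections. Feshchenko (2019) studied a different extremal problem for such products.

Section 2 gives the results for missing data problems. Section 3 works out two normal examples, and Section 4 treats the general Gibbs sampler. The proofs are collected in the Appendix.

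## 2. COLLAPSING IN MISSING DATA PROBLEMS

Throughout, $n=d-1\ge2$, the components take values in standard Borel spaces, and $X_{[-A]}$ denotes $X$ without the components in $A$. On the space $L_0^2(\pi)$ of square-integrable functions with mean 0, define the orthogonal projections

$$P_j=E(\,\cdot\mid X_{[-j]}),\qquad Q_j=E(\,\cdot\mid X_{[-\{j,d\}]}),\qquad R=P_d .$$

The three forward operators are

$$\mathbf F_s=P_1\cdots P_nR,\qquad \mathbf F_g=P_1\cdots P_{n-1}Q_n,\qquad \mathbf F_c=Q_1\cdots Q_n .$$

Here $\mathbf F_c$ is extended by 0 on the orthogonal complement of the functions of $X_{[-d]}$, which changes neither its norm nor its spectral radius. The spectral radii $r_s,r_g,r_c$ are the $L^2$ convergence rates per sweep. We write $\rho(\cdot,\cdot)$ for maximal correlation. A target is *positive finite* if it gives positive mass to every point of a finite product space.

In a missing data problem, $X=(z_1,\ldots,z_n,\theta)$ and $\pi$ is the posterior distribution given the observed data. We call $\pi$ a *missing data model* if the components of $Z=(z_1,\ldots,z_n)$ are conditionally independent given $\theta$. The standard sampler is then data augmentation (Tanner and Wong 1987), and the collapsed sampler is Liu's predictive update. Both $\mathbf F_s$ and $\mathbf F_g$ reduce to products of two projections, so that, as in Liu et al. (1994),

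$$r_g=\|\mathbf F_g\|^2\le\|\mathbf F_s\|^2=r_s=\rho^2(\theta,Z).\tag{2}$$

The collapsed sampler has no such reduction when $n>2$.

### 2.1 The Rate of Convergence

The function

$$h_n(t)=\frac{n\tan(t/2)}{\tan(nt/2)},\qquad 0<t<\pi/n,$$

decreases from 1 to 0. Define the increasing function $\psi_n$ by

$$\psi_n\{h_n(t)\}=\cos^n t,$$

and extend it continuously to $[0,1]$. For example, $\psi_2(r)=\{r/(2-r)\}^2$ and $\psi_3(r)=\{(3+r)/(6-2r)\}^3$.

**Theorem 1 (Rate Theorem).** *Every missing data model satisfies*

$$r_c\le\psi_n(r_s).$$

*Conversely, if $0<r<1$ and $0\le c<\psi_n(r)$, then some positive finite missing data model has $r_s=r$ and $r_c=c$. There is also such a model with $r_s=r$ in which the collapsed rate is at least $c$ for each of the $n!$ visiting orders.*

Asymptotically, $\log r_s/\log r_c$ collapsed sweeps do the work of one sweep of data augmentation. By Theorem 1, the supremum of this ratio over models with $r_s=r$ is $L_n(r)=\log r/\log\psi_n(r)$.

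**Corollary 1.** *The function $L_n$ is strictly decreasing on $(0,1)$, and*

$$\lim_{r\to1}L_n(r)=\frac{n^2-1}{6n}.$$

*For $0<r<1$, the inequality $r_c\le r_s$ holds in all missing data models with $r_s=r$ if and only if either $n=2$, or $3\le n\le6$ and $r\ge r_n^*$. Here $r_n^*$ is the unique solution of $\psi_n(r)=r$ in $(0,1)$.*

The thresholds $r_3^*,\ldots,r_6^*$ are approximately .18, .44, .70, and .96. With seven or more missing values, collapsing can slow convergence at every value of $r_s$ in $(0,1)$, and no fixed visiting order prevents it.

### 2.2 The Norm of One Sweep

For an integer $m\ge1$ and $0\le g\le1$, put

$$\phi_m(g)=\cos^m\Big(\frac{\arccos g}{m}\Big).$$

Thus $\phi_1(g)=g$ and $\phi_2(g)=(1+g)/2$.

**Theorem 2.** *Every missing data model satisfies*

$$\|\mathbf F_c\|\le\phi_{n-1}\Big(\frac{\|\mathbf F_s\|^2}{2-\|\mathbf F_s\|^2}\Big).$$

*Conversely, if $0<r<1$ and $0\le c<\phi_{n-1}\{r/(2-r)\}$, then some positive finite missing data model has $\|\mathbf F_s\|^2=r$ and $\|\mathbf F_c\|=c$.*

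For $n=2$ and $0<\|\mathbf F_s\|<1$, this is strictly stronger than the bound $\|\mathbf F_c\|\le\|\mathbf F_s\|$ given by (1). For $n\ge3$ we have $\phi_{n-1}(0)>0$, so that bound can fail even under conditional independence.

## 3. TWO EXAMPLES

We use the fact that the maximal correlation between jointly normal vectors is attained by linear functions (Kolmogorov and Rozanov 1960).

### 3.1 A Four-Dimensional Normal Distribution

Let $x_2,x_3,e_1,e_4$ be independent standard normal variables, and set

$$x_1=x_2+x_3+e_1,\qquad x_4=x_2+e_4 .$$

Because $x_3$ and $x_4$ are conditionally independent given $(x_1,x_2)$, we have $\mathbf F_s=\mathbf F_g=P_1P_2Q_3$. Its norm is attained at a function $f=ax_1+bx_2$, for which $\operatorname{var}f=(a+b)^2+2a^2$. From $P_2x_2=(x_1-x_3+x_4)/3$ and $P_1x_1=x_2+x_3$, we obtain

$$\mathbf F_sf=(a+\tfrac23b)x_2+ax_3+\tfrac13be_4,\qquad \operatorname{var}(\mathbf F_sf)=\tfrac23\operatorname{var}f-\tfrac19b^2 .$$

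Hence $\|\mathbf F_s\|^2=2/3$. After collapsing, $Q_2x_2=(x_1-x_3)/2$ and $Q_1x_1=x_2+x_3$. The function $2x_1-x_2$, of variance 9, is therefore mapped by $\mathbf F_c$ to $\frac32x_2+2x_3$, of variance $25/4$. Thus

$$\|\mathbf F_c\|^2\ge\tfrac{25}{36}>\tfrac{24}{36}=\|\mathbf F_g\|^2=\|\mathbf F_s\|^2 .$$

Inserting independent components gives a counterexample to (1) for every $d\ge4$.

### 3.2 Random Effects That Sum to Zero

Let $J$ be the $n\times n$ matrix of ones, let $\theta\sim N\{0,\tau^2(I-J/n)\}$, and let the $z_j$ be independent $N(\theta_j,1)$ given $\theta$. Then $r_s=\tau^2/(1+\tau^2)$, and

$$E(z_j\mid Z_{[-j]})=-\frac1{1+\delta}\sum_{i\ne j}z_i,\qquad \delta=n/\tau^2 .$$

If $1+\mu+\cdots+\mu^{n-1}+\delta\mu^{n-1}=0$, then the linear map that gives the mean after one collapsed sweep has eigenvector $(\mu,\ldots,\mu^n)$ and eigenvalue $\lambda=\mu^n$. So $r_c\ge|\lambda|$. Multiplying the equation by $\mu-1$ gives $\lambda^{-1}=1+\delta(1-\mu^{-1})$. One root tends to $e^{2\pi\mathrm i/n}$ as $\tau\to\infty$, and therefore

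$$\limsup_{\tau\to\infty}\frac{1-r_c}{1-r_s}\le n\Big(1-\cos\frac{2\pi}n\Big)\le\frac{2\pi^2}{n}.$$

For $n\ge20$ and large $\tau$, collapsing is slower than data augmentation. The slowdown is of order $n$, as in Corollary 1. The mechanism is the slowness of cyclic coordinate descent for equicorrelated matrices, found by Sun and Ye (2021).

## 4. THE THREE SCHEMES IN A GENERAL GIBBS SAMPLER

Liu's proof of the first inequality in (1) compares two maximal correlations as though the old $(x_2,\ldots,x_{d-1})$ and the new $(x_1,\ldots,x_{d-2})$ had the same joint law in the grouped and collapsed chains. This is true for $d=3$, but not in general. In Section 3.1, consecutive values of $x_2$ have covariance $2/3$ in one chain and $1/2$ in the other.

The correct bound depends on how many intermediate components interact with $x_d$. Call $x_j$ a *neighbor* of $x_d$ if the two are not conditionally independent given the remaining components.

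**Theorem 3 (Sharp Three-Schemes Theorem).** *Let $d\ge3$ and $0\le k\le d-3$. If at most $k$ of $x_2,\ldots,x_{d-2}$ are neighbors of $x_d$, then*

$$\|\mathbf F_c\|\le\phi_{k+1}(\|\mathbf F_g\|),\qquad \|\mathbf F_g\|\le\|\mathbf F_s\|.$$

*Conversely, if $0<g\le s<1$ and $0\le c<\phi_{k+1}(g)$, then some positive finite target of this kind has*

$$(\|\mathbf F_c\|,\|\mathbf F_g\|,\|\mathbf F_s\|)=(c,g,s).$$

The second inequality is Liu's. The choice $k=d-3$ places no restriction on the target. Hence the closure of the set of all triples of norms is

$$\{(c,g,s):\ 0\le g\le s\le1,\ \ 0\le c\le\phi_{d-2}(g)\}.$$

The case $k=0$ recovers (1), in any dimension. In general, $1-\phi_{k+1}(g)\sim(1-g)/(k+1)$ as $g\to1$. The possible loss from collapsing a variable in a graphical model is thus governed by its number of neighbors and not by the size of the model.

## APPENDIX: PROOFS

Lemmas 1 and 2 give the upper bounds, and Lemma 3 supplies the targets that show sharpness. Lemma 1 tracks angles along a sequence of projections, a device also used in quantum information theory (e.g., Gao 2015).

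**Lemma 1.** *Let $\Pi_0,\ldots,\Pi_m$ be orthogonal projections and $A_1,\ldots,A_m$ contractions on a real Hilbert space. Let $T=\Pi_0A_1\Pi_1\cdots A_m\Pi_m$, and let $f$ be a unit vector with $Tf\ne0$. Then there are unit vectors $u_j$ in the range of $\Pi_j$ and a number $\Theta\in[0,m\pi/2)$ such that*

$$\|Tf\|\le\cos^m(\Theta/m)\qquad\text{and}\qquad\arccos\langle u_0,B_1\cdots B_mu_m\rangle\le\Theta$$

*for all contractions $B_j$ with $\Pi_{j-1}B_j\Pi_j=\Pi_{j-1}A_j\Pi_j$.*

*Proof:* Put $f_m=\Pi_mf$, $f_{j-1}=\Pi_{j-1}A_jf_j$, and $u_j=f_j/\|f_j\|$. Then

$$\langle u_{j-1},B_ju_j\rangle=\|f_{j-1}\|/\|f_j\|=\cos\alpha_j$$

for some $\alpha_j\in[0,\pi/2)$. Let $\Theta=\sum\alpha_j$. By concavity of $\log\cos$, we have $\|Tf\|\le\prod\cos\alpha_j\le\cos^m(\Theta/m)$.

Let $u$ be a unit vector, and let $v,w$ have norm at most 1, with $\langle v,u\rangle=\cos\alpha$ and $\langle u,w\rangle=\cos\alpha'$ for $\alpha,\alpha'\in[0,\pi]$. Splitting $v$ and $w$ along $u$ gives $\langle v,w\rangle\ge\cos\alpha\cos\alpha'-\sin\alpha\sin\alpha'$. Hence $\arccos\langle v,w\rangle\le\alpha+\alpha'$. Apply this for $j=2,\ldots,m$ with $v=(B_1\cdots B_{j-1})^*u_0$, $u=u_{j-1}$, and $w=B_ju_j$. ∎

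**Lemma 2.** *Let $0<t<\pi/n$, $\gamma=1-h_n(t)$, $|\sigma|\le\pi/n$, and $c_k=\cos(2\pi k/n-\sigma)$. If $p_0,\ldots,p_{n-1}\ge0$ satisfy $\sqrt{\gamma p_0}\le\sum_{k\ne0}\sqrt{p_k}$, then*

$$\sum_kc_kp_k\le\cos t\,\sum_kp_k .$$

*Moreover,*

$$\sum_{k=1}^{n-1}\frac{1-\cos t}{\cos t-\cos(2\pi k/n)}=\gamma.\tag{A.1}$$

*Proof:* Put $x=\cos t$. For $k\neq0$ we have $c_k\le\cos(\pi/n)<x$, so we may assume that $c_0>x$. The Chebyshev polynomial $T_n$ satisfies $T_n(y)-T_n(c_0)=2^{n-1}\prod_k(y-c_k)$. Taking the logarithmic derivative at $y=x$ gives

$$S:=\sum_{k\ne0}\frac{c_0-x}{x-c_k}=1-T_n'(x)\,\frac{c_0-x}{T_n(c_0)-T_n(x)} .$$

All zeros of $T_n'$ are real and at most $\cos(\pi/n)$, so $T_n$ is increasing and convex on $[x,1]$. The right side is therefore largest when $c_0=1$, where it equals

$$1-\frac{n\sin nt}{\sin t}\cdot\frac{1-\cos t}{1-\cos nt}=\gamma .$$

This proves (A.1) and shows that $S\le\gamma$. By the Cauchy–Schwarz inequality,

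$$\gamma(c_0-x)p_0\le(c_0-x)\Big(\sum_{k\ne0}\sqrt{p_k}\Big)^2\le S\sum_{k\ne0}(x-c_k)p_k\le\gamma\sum_{k\ne0}(x-c_k)p_k .$$

Dividing by $\gamma$ completes the proof. ∎

The next lemma turns a configuration of normal variables into a Gibbs sampler. Its second step is a private simultaneous messages scheme, an idea of Feige, Kilian, and Naor (1994).

**Lemma 3.** *Let $\eta,\xi_1,\ldots,\xi_n$ be jointly normal with mean 0 and variance 1, and uncorrelated except that $\operatorname{corr}(\xi_1,\xi_n)=\beta\in[0,1)$. Let $u=(u_1,\ldots,u_n)$, where $u_j$ is a nonzero linear combination of $\eta$ and $\xi_{[-j]}$, and suppose that $|\operatorname{corr}(u_1,u_2)|<1$. Put $G=\Pi_1\cdots\Pi_n$, where $\Pi_j=E(\,\cdot\mid u_j)$ acts on functions with mean 0. Let $\mathcal N$ denote either the norm or the spectral radius.*

*Then for every $\varepsilon>0$ and $0\le c<\mathcal N(G)$, there is a positive finite target for $(Z,\theta)$ such that $\mathcal N(\mathbf F_c)=c$ and:*

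*(i) given any value of $\theta$, the variables $z_2,\ldots,z_{n-1}$ and the pair $(z_1,z_n)$ are independent, and the maximal correlation of $z_1$ and $z_n$ is at most $\beta$;*

*(ii) $\rho(\theta,Z)\le\rho(\eta,u)+\varepsilon$.*

*Proof:* Write $\rho_0=\rho(\eta,u)$.

*Step 1: Reduction to finitely many values.* Let $q$ run through a refining sequence of finite partitions of the line into intervals that generates the Borel sets. Let $\ell_j=q(u_j)$ be the cell containing $u_j$. Put $\Pi_j^q=E(\,\cdot\mid\ell_j)$ and

$$G_\ell=\Pi_1^q\cdots\Pi_n^q=\Pi_1^q(\Pi_1\Pi_2)\Pi_2^q\cdots\Pi_n^q .$$

By martingale convergence, the self-adjoint operators $\Pi_j^q$ converge strongly to $\Pi_j$. The operator $\Pi_1\Pi_2$ is compact, because the Hermite expansion shows that its singular values are the powers of $|\operatorname{corr}(u_1,u_2)|$. Hence $G_\ell\to G$ in norm. The spectral radius is continuous at a compact operator, so we can fix $q$ with $\mathcal N(G_\ell)>c$. Clearly $\rho(\eta,\ell)\le\rho_0$.

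Now round each coordinate of $V=(\eta,\xi)$ to a finite grid, and compute labels $\tilde\ell$ from the rounded vector. Translate the grid so that none of its points lies on the finitely many hyperplanes where a label jumps. Then $\tilde\ell$ takes values in the finite support of $\ell$, and $\Pr(\tilde\ell\ne\ell)\to0$ as the grid grows and becomes finer. Since the functions on this support form a finite-dimensional space, $\mathcal N(G_{\tilde\ell})\to\mathcal N(G_\ell)$ and $\rho(\eta,\tilde\ell)\to\rho(\eta,\ell)$. Rounding preserves independence and cannot increase a maximal correlation.

We may therefore assume that $V$ takes finitely many values, that $\ell_j=\ell_j(\eta,\xi_{[-j]})$, and that

$$\mathcal N(G_\ell)>c,\qquad\rho(\eta,\ell)\le\rho_0+\varepsilon/2,\qquad\rho(\xi_1,\xi_n)\le\beta .$$

*Step 2: Messages that reveal only the labels.* We construct a finite-valued key $\kappa$, independent of $V$, and messages $w_i=w_i(\kappa,\eta,\xi_i)$ with two properties:

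(M1) The law of $w=(w_1,\ldots,w_n)$ given $V$ depends only on $\ell$.

(M2) The vector $w_{[-j]}$ determines $\ell_j$, and its law given $V$ depends only on $\ell_j$.

Code the values of the $\xi_i$ and $\ell_j$ in a cyclic group $\mathbb Z_N$, and extend each function $\ell_j(\eta,\cdot)$ arbitrarily to $\mathbb Z_N^{n-1}$. For each $j$, the key contains a uniform shift $s_j=(s_{ij})_{i\ne j}$. For each $j$ and each address $a=(a_i)_{i\ne j}\in\mathbb Z_N^{n-1}$, it also contains $n-1$ masks, indexed by $i\ne j$ and uniform subject to having sum 0. These shifts and families of masks are all independent. Add $\ell_j(\eta,a-s_j)$ to the first mask, and call the resulting numbers the *shares* $y_{ij}(a)$.

Let $w_{ij}$ consist of $a^*_{ij}=\xi_i+s_{ij}$ and the shares $y_{ij}(a)$ at all addresses with $a_i=a_{ij}^*$. Put $w_i=(w_{ij})_{j\ne i}$.

Given $V$, the columns $(w_{ij})_{i\ne j}$ are independent over $j$. In column $j$ the address $a^*=(a^*_{ij})_{i\ne j}$ is uniform. At $a^*$ all shares are shown, and they are uniform subject to having sum $\ell_j$. At every other address at least one share is withheld, so those shown are independent and uniform. Thus column $j$ determines $\ell_j$, and its conditional law depends only on $\ell_j$. If any one entry $w_{ij}$ is deleted, the conditional law of the rest of the column does not depend on $V$ at all. This proves (M1). It also proves (M2), because $w_{[-j]}$ contains all of column $j$ and lacks one entry of every other column.

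*Step 3: Hiding the key.* Take independent keys $\kappa^\nu$, indexed by $\nu\in\{1,\ldots,M\}^n$, with corresponding messages $w^\nu$. Let $b=(b_1,\ldots,b_n)$ be uniform on the same index set and independent of everything else. Define

$$\theta=\big(\eta,(\kappa^\nu)_\nu\big),\qquad z_i=\big(b_i,\ (w_i^\nu:\nu_i=b_i)\big).$$

Given $\theta$, the variable $z_i$ is a function of $(\xi_i,b_i)$, and $(\xi,b)$ is independent of $\theta$. This gives (i).

Given $V$, the copies $w^\nu$ are independent. Moreover, $Z_{[-j]}$ contains all of $w^\nu_{[-j]}$ whenever $\nu_{[-j]}=b_{[-j]}$. So (M1) and (M2) hold with $Z$ in place of $w$. By (M2), $\ell$ is a function of $Z$, and

$$E\{f(\ell)\mid Z_{[-j]}\}=E\{f(\ell)\mid\ell_j\}.$$

Hence the mean-0 functions of $\ell$ form an invariant subspace on which $\mathbf F_c$ equals $G_\ell$. It follows that $\mathcal N(\mathbf F_c)>c$.

To prove (ii), let $f(Z)$ and $g(\theta)$ have mean 0 and variance 1, and put $g_0=g-E(g\mid V)$. By (M1), $E(f\mid V)$ is a function of $\ell$, whereas $E(g\mid V)$ is a function of $\eta$. Therefore

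$$E(fg)\le\rho(\eta,\ell)+E(fg_0).$$

Given $V$, expand $g_0=\sum_{S\ne\emptyset}g_S$ in the orthogonal analysis-of-variance decomposition for the independent keys (Efron and Stein 1981). The vector $Z$ is a function of $V$, $b$, and the keys indexed by $B=\{\nu:\nu_i=b_i\text{ for some }i\}$. The conditional expectation of $g_0$ given these variables is $\sum_{\emptyset\ne S\subset B}g_S$. Its second moment is

$$\sum_{S\neq\emptyset}\Pr(S\subset B)\,E(g_S^2)\le n/M,$$

because $\Pr(\nu\in B)\le n/M$ for each $\nu$. Thus $E(fg_0)\le\sqrt{n/M}$, and (ii) holds for large $M$.

*Step 4: Positivity and the exact value.* Discard values of $\theta$ that have probability 0. Independently for each $i$, replace $z_i$ with probability $\delta$ by a uniform draw from its alphabet. For $0<\delta\le1$ the resulting target $\pi_\delta$ is positive finite. Independent noise preserves (i) and (ii). The quantity $\mathcal N(\mathbf F_c)$ is continuous in $\delta$ on $(0,1]$ and vanishes at $\delta=1$.

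Under the isometry $f\mapsto\sqrt{\pi_\delta}\,f$ on functions of $Z$, the projection $Q_j$, extended by 0 on constants, has the symmetric matrix

$$\sqrt{\pi_\delta(z)\pi_\delta(z')}\,\Big[\frac{1\{z_{[-j]}=z'_{[-j]}\}}{\pi_\delta(z_{[-j]})}-1\Big].$$

If $\pi_0(z)>0$, then row $z$ converges as $\delta\to0$ to its value at $\delta=0$, which vanishes off the support of $\pi_0$. All entries are bounded. Along a subsequence, therefore, these matrices converge to block-diagonal matrices whose first blocks are the projections for $\pi_0$. So $\mathcal N(\mathbf F_c)>c$ for some $\delta>0$. The intermediate value theorem now gives a $\delta>0$ with $\mathcal N(\mathbf F_c)=c$. ∎

We need three more observations.

*Products.* Given two independent targets, pair their $j$th components for every $j$. Each forward operator of the product has the form $\mathbf F\oplus\mathbf F'\oplus(\mathbf F\otimes\mathbf F')$. Its norm and spectral radius are thus the maxima of those of the factors. A product of missing data models is a missing data model.

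Let $\pi_{j,a}$ be the law of $d$ symmetric signs that are independent except that $\operatorname{corr}(x_j,x_d)=a\in(0,1)$. The triple $(\|\mathbf F_c\|,\|\mathbf F_g\|,\|\mathbf F_s\|)$ is $(0,a,a)$ for $\pi_{1,a}$ and $(0,0,a)$ for $\pi_{n,a}$. Both are positive finite missing data models.

*Interpolation.* Let $u_1,u_n$ be jointly standard normal with correlation $g\in[0,1)$. Put $\alpha=(\arccos g)/(n-1)$ and

$$u_j=\frac{\sin\{(n-j)\alpha\}\,u_1+\sin\{(j-1)\alpha\}\,u_n}{\sin\{(n-1)\alpha\}}.\tag{A.2}$$

These variables have variance 1, and consecutive ones have correlation $\cos\alpha$. In the notation of Lemma 3, $Gu_n=(\cos\alpha)^{n-1}u_1$, so that $\|G\|\ge\phi_{n-1}(g)$.

*Conditional independence.* In a missing data model, $P_j$ integrates $z_j$ against $\pi(z_j\mid\theta)$. So $P_1,\ldots,P_n$ commute, and their product is $D=E(\,\cdot\mid\theta)$. The operators $\Delta_j=P_1\cdots P_{j-1}(I-P_j)$ are mutually orthogonal projections with sum $I-D$. Since $P_jQ_j=Q_j$ and $\|DR\|^2=r_s$,

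$$\Delta_jQ_j=0,\qquad (1-r_s)\|v\|^2\le\sum_j\|\Delta_jv\|^2\le\|v\|^2\quad\text{whenever }Rv=v.\tag{A.3}$$

### Proof of Theorem 1

*The bound.* We may assume that $r_s<1$ and $r_c>0$. It suffices to show that $r_c\le\cos^nt$ for every $t\in(0,\pi/n)$ with $h_n(t)\ge r_s$. Put $\gamma=1-h_n(t)$, and work over the complex numbers.

Choose $\lambda$ in the spectrum of $\mathbf F_c$ with $|\lambda|=r_c$. It is a boundary point of the spectrum, so there is a sequence of unit vectors $f$ along which $\mathbf F_cf-\lambda f=o(1)$. Write $\lambda=\mu^n$, where $\mu=|\mu|e^{\mathrm i\sigma}$ and $|\sigma|\le\pi/n$. Set

$$u_{n+1}=f,\qquad u_j=\mu^{-1}Q_ju_{j+1}\quad(j=n,\ldots,1).$$

Then $\langle u_{j+1},u_j\rangle=\mu\|u_j\|^2$ and $u_{n+1}=u_1+o(1)$.

With $\omega=e^{2\pi\mathrm i/n}$, expand $u_j=\sum_{k=0}^{n-1}\omega^{jk}v_k$ for $1\le j\le n$, and put $p_k=\|v_k\|^2$. Summing the preceding identities over $j$ and using Parseval's formula gives $\sum_k(\omega^k-\mu)p_k=o(1)$. Multiply by $e^{-\mathrm i\sigma}$ and take real parts. With $c_k$ as in Lemma 2, we get

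$$\sum_kc_kp_k=|\mu|\sum_kp_k+o(1),\qquad\text{where}\quad\sum_kp_k=\frac1n\sum_{j=1}^n\|u_j\|^2\ge\frac1n+o(1).\tag{A.4}$$

Because $\Delta_ju_j=0$, we have $\|\Delta_jv_0\|\le\sum_{k\ne0}\|\Delta_jv_k\|$ for each $j$. Every $v_k$ lies in the range of $R$. So (A.3) and Minkowski's inequality give

$$\sqrt{\gamma p_0}\le\Big(\sum_j\|\Delta_jv_0\|^2\Big)^{1/2}\le\sum_{k\ne0}\Big(\sum_j\|\Delta_jv_k\|^2\Big)^{1/2}\le\sum_{k\ne0}\sqrt{p_k}.$$

Lemma 2 and (A.4) now yield $|\mu|\le\cos t$.

*Sharpness.* Choose $t$ so that $r'=h_n(t)<r$ and $\cos^nt>c$, and put $\gamma=1-r'$. Let $\eta,\xi_1,\ldots,\xi_n$ be independent standard normal variables. Define $\zeta_k=n^{-1/2}\sum_l\omega^{-kl}\xi_l$ for $0\le k\le n-1$, and

$$a_k=\frac{1-\cos t}{\gamma\{\cos t-\cos(2\pi k/n)\}}\quad(k\neq0),\qquad u_j=\sqrt{r'}\,\eta+\sqrt\gamma\Big(\zeta_0-\sum_{k\ne0}a_k\omega^{jk}\zeta_k\Big).$$

Each $u_j$ is real because $a_k=a_{n-k}$. By (A.1), $\sum_{k\ne0}a_k=1$, so the coefficient of $\xi_j$ in $u_j$ is 0.

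The Fourier coefficients of $u$ are $v_0=\sqrt{r'}\eta+\sqrt\gamma\zeta_0$ and $v_k=-\sqrt\gamma a_k\zeta_k$. They are orthogonal, with squared norms $p_0=1$ and $p_k=\gamma a_k^2$. Only $v_0$ is correlated with $\eta$, so $\rho^2(\eta,u)=r'$. Furthermore,

$$\sum_k\{\cos(2\pi k/n)-\cos t\}p_k=(1-\cos t)\Big(1-\sum_{k\ne0}a_k\Big)=0 .$$

Hence the $u_j$ have a common variance, and $\operatorname{corr}(u_j,u_{j+1})=\cos t$ with indices taken modulo $n$. It follows that $Gu_1=(\cos t)^nu_1$.

Lemma 3, with $\beta=0$ and $\varepsilon=\sqrt r-\sqrt{r'}$, gives a positive finite missing data model with $r_c=c$. By (2) it has $r_s\le r$. Its product with $\pi_{1,\sqrt r}$ has $r_c=c$ and $r_s=r$. For the last assertion, take the product of the $n!$ models obtained from this one by permuting $z_1,\ldots,z_n$. ∎

### Proof of Corollary 1

Let $b_k=k^{-1}\sum_{l\ge1}(\pi l)^{-2k}$. For $|y|<\pi/2$, Euler's products for the sine and cosine give

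$$\log\frac{\tan y}y=\sum_{k\ge1}(4^k-2)b_ky^{2k},\qquad-\log\cos y=\sum_{k\ge1}(4^k-1)b_ky^{2k}.$$

So $-\log h_n(t)$ and $-n\log\cos t$ are power series in $t^2$ with positive coefficients. The ratio of their $k$th coefficients is

$$\frac{4^k-2}{4^k-1}\cdot\frac{(n/2)^{2k}-4^{-k}}{n}.$$

This ratio is strictly increasing in $k$ and equals $(n^2-1)/(6n)$ at $k=1$. The quantity $L_n\{h_n(t)\}$ is the average of these ratios under weights proportional to $(4^k-1)b_kt^{2k}$. Its derivative with respect to $\log t$ is the covariance of the ratio with $2k$ under these weights, which is positive. This proves the monotonicity, and letting $t\to0$ gives the limit.

By Theorem 1, $r_c\le r_s$ holds in all models with $r_s=r$ exactly when $\psi_n(r)\le r$, that is, when $L_n(r)\le1$. For $n=2$ this always holds, by the formula for $\psi_2$. For $n\ge3$ we have $\psi_n(0)>0$, so $L_n(r)\to\infty$ as $r\to0$. Finally, $(n^2-1)/(6n)$ is less than 1 for $n\le6$ and greater than 1 for $n\ge7$. ∎

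### Proof of Theorem 2

*The bound.* Apply Lemma 1 with $m=n-1$, $\Pi_j=Q_{j+1}$, and $A_j=I$. It suffices to show that $\Theta\ge\arccos\{r_s/(2-r_s)\}$, so we may assume that $\Theta<\pi/2$.

The reflections $U_j=I-2\Delta_j$ satisfy $U_jQ_j=Q_jU_j=Q_j$ and $U_1\cdots U_n=2D-I$. We use the lemma first with all $B_j=I$, and then with $B_j=U_j$ for $j<m$ and $B_m=U_{n-1}U_n$. This gives

$$\cos\Theta\le\langle u_0,u_m\rangle,\qquad\cos\Theta\le\langle u_0,(2D-I)u_m\rangle .$$

Put $v=(u_0+u_m)/2$ and $w=(u_0-u_m)/2$. Then $Rv=v$, $\|v\|^2+\|w\|^2=1$, and $2\|v\|^2\ge1+\cos\Theta$. Therefore

$$\begin{aligned}\cos\Theta&\le\langle v,(2D-I)v\rangle-\langle w,(2D-I)w\rangle\\&\le(2r_s-1)\|v\|^2+\|w\|^2\le1-(1-r_s)(1+\cos\Theta).\end{aligned}$$

This is the required inequality $\cos\Theta\le r_s/(2-r_s)$.

*Sharpness.* Choose $0<g<r/(2-r)$ with $\phi_{n-1}(g)>c$. In Lemma 3, take $\beta=0$,

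$$u_1=\sqrt g\,\eta+\sqrt{1-g}\,\xi_n,\qquad u_n=\sqrt g\,\eta+\sqrt{1-g}\,\xi_1,$$

and define the other $u_j$ by (A.2). Then $\|G\|>c$ and $\rho^2(\eta,u)=2g/(1+g)<r$. For small $\varepsilon$, we obtain a positive finite missing data model with $\|\mathbf F_c\|=c$ and $\|\mathbf F_s\|^2\le r$. Take its product with $\pi_{1,\sqrt r}$. ∎

### Proof of Theorem 3

*The bounds.* The second inequality follows from $\mathbf F_g=\mathbf F_sQ_n$. For the first, let $m=k+1$, and choose indices $1=i_0<\cdots<i_m=n$ that include those of all neighbors of $x_d$. For any other $i\le n$, conditional independence shows that $P_i$ and $Q_i$ agree on the range of $R$. Put

$$\Pi_j=Q_{i_j},\qquad A_j=P_{i_{j-1}}P_{i_{j-1}+1}\cdots P_{i_j-1}.$$

Since $Q_iP_i=Q_i$, we have $\Pi_0A_1\Pi_1\cdots A_m\Pi_m=\mathbf F_c$. Also, $A_1\cdots A_m\Pi_m=\mathbf F_g$. Lemma 1 with $B_j=A_j$ gives

$$\Theta\ge\arccos\langle u_0,\mathbf F_gu_m\rangle\ge\arccos\|\mathbf F_g\|.$$

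Hence $\|\mathbf F_cf\|\le\phi_m(\|\mathbf F_g\|)$ for every unit vector $f$.

*Sharpness.* Independent components can be inserted after $x_1$ without changing the three norms, so we may assume that $k=d-3=n-2$. Choose $0<\beta<g$ with $\phi_{n-1}(\beta)>c$. In Lemma 3, take $u_1=\xi_n$ and $u_n=\xi_1$, define the other $u_j$ by (A.2), and let $\varepsilon=g-\beta$. Here $\rho(\eta,u)=0$. We obtain a positive finite target with $\|\mathbf F_c\|=c$ and $\|DR\|\le\varepsilon$, where $D=E(\,\cdot\mid\theta)$.

By property (i), $P_1\cdots P_n$ is the product of the projections $E(\,\cdot\mid\theta,z_n)$ and $E(\,\cdot\mid\theta,z_1)$. Conditioning on $\theta$ then shows that $\|P_1\cdots P_n-D\|\le\beta$. Therefore

$$\|\mathbf F_g\|\le\|\mathbf F_s\|\le\beta+\|DR\|\le g .$$

The product of this target with $\pi_{1,g}$ and $\pi_{n,s}$ has the triple of norms $(c,g,s)$. ∎

*Comment.* All comparisons are per sweep and ignore the cost of a sweep. The sharpness statements allow arbitrarily large finite alphabets, and we do not claim that the bounds themselves are attained. Without conditional independence, Theorem 3 bounds $r_c$ in terms of $\|\mathbf F_g\|$ but does not compare it with $r_s$.
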